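# Limits of Symmetry in the Synthesis of Differentiable Control Barrier Functions for Turning-Limited Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**—Equivariances reduce the effort of computing a Control Barrier Function (CBF), but the resulting symmetric CBFs are in general only Lipschitz continuous. We ask whether they can be replaced by differentiable ones. We consider a vehicle with minimum turning radius $R$ that cannot stop, a compact obstacle, and CBFs that exclude only a bounded set of states. In this setting, smooth CBFs always exist, and so do symmetric Lipschitz CBFs. For the kinematic bicycle, we determine exactly when one CBF can be both differentiable and symmetric. Rotations can always be kept. A reflection can be kept if and only if its mirror line is farther than $R+\sqrt{R^2+\ell^2}$ from the obstacle, where $\ell$ is the distance from the rear axle to the constrained point. The lower bound is topological, and it applies even when driving along the mirror line is collision-free. For unit-speed vehicles in higher dimensions, a compact group of orthogonal symmetries can be kept for all sufficiently small $R$ if and only if none of its one-dimensional fixed-point spaces meets the obstacle. Around a convex obstacle in three dimensions, at most one nontrivial symmetry of the obstacle can be kept, whatever the value of $R$.

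**Index Terms**—Control barrier functions, symmetry in control systems, nonholonomic vehicles, topological obstructions.

## I. Introduction

A Control Barrier Function (CBF) encodes a set of states in which a system can remain safely. If the CBF is continuously differentiable and the dynamics are control-affine, safety reduces to one linear inequality on the input [2]. Differentiability is therefore a common requirement. Finding a CBF is expensive, however, and structure that shortens the search is valuable.

Wiltz and Dimarogonas [1] obtain such savings from symmetry. They show that a reachability-based CBF inherits the symmetries shared by the dynamics and the constraint [1, Thm. 3], and that maxima of transformed CBFs are again CBFs [1, Thm. 8]. For the kinematic bicycle, rotations remove one state dimension and a reflection halves the remaining computation. Their CBFs are Lipschitz continuous and satisfy the barrier condition in the Dini sense. This paper determines how far that regularity can be improved without giving up the symmetry.

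Symmetric differentiable CBFs are used by Bousias, Lindemann and Pappas [3]. Their Lemma 3 averages a CBF over the group, under the assumption that its safe set is already symmetric. Whether a suitable symmetric safe set exists is not addressed there. One local difficulty is familiar. A symmetric function has no gradient across a fixed-point space [4], [5], and the distance to an obstacle offers no steering direction in a head-on encounter. Hybrid CBFs [6] and barriers based on a fixed turning maneuver [7], [8] are established remedies.

Topological conditions for safety have been derived by Kvalheim and Koditschek [9] and by de Sa and Ames [10]. They concern a prescribed compact safe set with nonzero Euler characteristic. In our problem the safe set is free, and smooth CBFs exist as soon as symmetry is dropped. We are not aware of an earlier characterization of the symmetries that a differentiable CBF can keep.

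We make two contributions. Both concern vehicles that cannot stop, compact obstacles, and CBFs that exclude a bounded set and satisfy the barrier condition on a neighborhood of their safe set.

The first is a complete answer in the plane, for every compact group of symmetries and every turning radius (Theorem 6). The head-on difficulty is not the only obstruction. Even a mirror line that misses the obstacle rules out differentiability unless its clearance exceeds $R+\sqrt{R^2+\ell^2}$, and this constant is exact. The lower bound holds for every synthesis method. Its proof uses an Euler characteristic count of the kind known from Conley index theory [11].

The second is an answer in arbitrary dimension for small turning radii, and for all turning radii if the obstacle is convex (Theorem 8 and Corollary 9). There, the only obstruction is a fixed line that meets the obstacle. The construction follows the classical induction over orbit types for equivariant vector fields; see, e.g., [12].

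Section II introduces the models and the class of CBFs. Section III treats planar vehicles, and Section IV applies the result to examples. Section V treats higher dimensions, and Section VI concludes.

*Notation:* We write $e(\psi)=(\cos\psi,\sin\psi)$ and $e^\perp=e(\psi+\pi/2)$. Smooth means $C^\infty$. The Euler characteristic is $\chi$, and $\beta_i$ is the $i$-th Betti number over $\mathbb R$. For a closed group $G\subseteq O(d)$, the isotropy group of $z\in\mathbb R^d$ is $G_z$. The fixed-point space of a subgroup $K$ is $\operatorname{Fix}K$. An *axis* of $G$ is a one-dimensional fixed-point space of a subgroup. For $d=2$, the axes are the mirror lines of the reflections in $G$.

## II. Background

### A. Vehicle Models

Throughout, $\mathcal O$ is a nonempty compact obstacle. The planar vehicle has the state $x=(p,\psi)\in\mathcal X=\mathbb R^2\times\mathbb S^1$ and the dynamics

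$$\dot p=s\,e(\psi),\qquad \dot\psi=s\,u,\qquad (s,u)\in\mathcal U. \tag{1}$$

**Assumption 1.** The set $\mathcal U\subset(0,\infty)\times[-1/R,1/R]$ is compact and invariant under $u\mapsto-u$. Every curvature $u\in[-1/R,1/R]$ occurs in it.

For a fixed offset $\ell\ge0$, we call $x$ a *collision state* if $p+\ell e(\psi)\in\mathcal O$. We set

$$R^*:=R+\sqrt{R^2+\ell^2}.$$

The model includes the bicycle of [1, Sec. IV-B], with wheelbase $L$, speed $v\in[v_{\min},v_{\max}]$ for some $v_{\min}>0$, and steering angle $|\zeta|\le\zeta_{\max}<\pi/2$. Indeed, its rear axle $p$ obeys (1) with

$$s=v\cos\big(\arctan(\tfrac12\tan\zeta)\big),\qquad u=\tan(\zeta)/L.$$

Its center of mass is $p+\frac L2e(\psi)$. Hence $R=L/\tan\zeta_{\max}$ and $\ell=L/2$. A unicycle with positive minimum speed and turn rate at most $\omega_{\max}$ corresponds to $R=v_{\min}/\omega_{\max}$ and $\ell=0$.

In Section V we consider the state $x=(p,e)\in\mathcal X=\mathbb R^d\times\mathbb S^{d-1}$, $d\ge2$, with

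$$\dot p=e,\qquad \dot e=u,\qquad u\perp e,\quad \|u\|\le 1/R. \tag{2}$$

Its collision states are those with $p\in\mathcal O$. We identify $\psi$ with $e(\psi)$ when treating both models together, and we denote either right-hand side by $f$.

### B. Control Barrier Functions

**Definition 1.** A locally Lipschitz function $b:\mathcal X\to\mathbb R$ is a *CBF in the Dini sense* if there are an open set $\mathcal D\supseteq\{b\ge0\}$ and an extended class $\mathcal K$ function $\alpha$ such that

$$\sup_{\text{inputs}}\; db(x;f)\ge-\alpha(b(x))\qquad\forall x\in\mathcal D. \tag{3}$$

Here $db(x;f)$ is the lower Dini derivative in the direction $f$. The CBF is *admissible* if it is negative at all collision states and the excluded set $\{b<0\}$ is bounded.

For $b\in C^1$, (3) is the usual barrier condition. The formal definition in [1] asks for a compact safe set. For obstacle avoidance, we ask instead that all sufficiently distant states be certified. Remark 2 covers bounded computational domains.

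For $b\in C^1$, the largest rate of increase per unit of path length is

$$\mathcal Lb:=\langle e,\nabla_pb\rangle+\tfrac1R\|\nabla_eb\|.$$

Our lower bounds use only the following property:

$$\{b<0\}\text{ is bounded, and }\ \exists\,\delta>0:\ \ \mathcal Lb>0\ \text{ on }\ \{-\delta\le b<0\}. \tag{4}$$

**Lemma 1.**

1. Every admissible $C^1$ CBF satisfies (4).
2. Let $b$ be smooth, negative at all collision states, and bounded below by a positive constant outside a compact set. If $\mathcal Lb>0$ on $\{b=0\}$, then $\vartheta\circ b$ is a smooth admissible CBF for some sign-preserving function $\vartheta$.

*Proof.* 1) The set $\mathcal X\setminus\mathcal D$ is closed and contained in $\{b<0\}$, so it is compact. Hence $\{b\ge-\delta\}\subseteq\mathcal D$ for some $\delta>0$. Where $-\delta\le b<0$, the right-hand side of (3) is positive. Since all speeds are positive, $\mathcal Lb>0$ there.

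2) By compactness, $\mathcal Lb\ge c>0$ on $\{|b|\le2\delta\}$ for some $\delta>0$. Let $\vartheta$ be smooth and nondecreasing, equal to the identity on $(-\infty,\delta]$, and constant on $[2\delta,\infty)$. Let $s_{\min}$ be the least speed. For $\vartheta\circ b$, the left-hand side of (3) is nonnegative where $b\ge0$ and at least $s_{\min}c$ where $-\delta<b<0$. Thus (3) holds with $\mathcal D=\{b>-\delta\}$ and $\alpha(t)=s_{\min}ct/\delta$. ∎

### C. Symmetric CBFs

Let $G\subseteq O(d)$ be a closed group with $g\mathcal O=\mathcal O$ for all $g\in G$. It acts on states by $g(p,e)=(gp,ge)$, and both models are equivariant under this action. We call $b$ *$G$-symmetric* if $b\circ g=b$ for all $g\in G$.

In the Dini sense, symmetry is always available. The following is the maximum construction of [1, Thm. 8].

**Proposition 2.** If $b$ is a smooth admissible CBF, then $B=\max_{g\in G}b\circ g$ is a $G$-symmetric admissible CBF in the Dini sense.

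*Proof.* The function $B$ is locally Lipschitz, $G$-symmetric and negative at collision states, and $B\ge b$. Choose $\delta>0$ with $\{b>-\delta\}\subseteq\mathcal D$. If $B(x)>-\delta$ and $g$ attains the maximum at $x$, then $dB(x;f)\ge d(b\circ g)(x;f)$. By equivariance, $b\circ g$ satisfies (3) at $x$. ∎

## III. Differentiable Symmetric CBFs for Planar Vehicles

We first show that a differentiable symmetric CBF must certify travel along each mirror line in both directions. We then show that this requires a definite clearance. Finally, we construct a CBF whenever that clearance is available.

### A. States on a Mirror Line

For a line $\Lambda$, let $\mathcal X_\Lambda$ be the set of states with $p\in\Lambda$ and $e$ parallel to $\Lambda$. The next lemma holds for both models. It is an instance of symmetric criticality [4].

**Lemma 3.** Let $b\in C^1$ be $G$-symmetric and satisfy (4). Then $b\ge0$ on $\mathcal X_\Lambda$ for every axis $\Lambda$ of $G$.

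*Proof.* Let $\Lambda=\operatorname{Fix}K$, and let $e$ be either of its unit vectors. At the state $(te,e)$, the vector $\nabla_eb$ is fixed by $K$ and orthogonal to $e$. It therefore vanishes. Thus $h(t)=b(te,e)$ satisfies $h'=\mathcal Lb>0$ whenever $-\delta\le h<0$. Since $h(t)\ge0$ for all sufficiently negative $t$, the function $h$ cannot become negative. ∎

### B. Clearance of a Line Certified in Both Directions

This subsection makes no symmetry assumption. Write $p=(p_1,p_2)$, let $\Lambda=\{p_2=0\}$, and define

$$\mathcal X^+=\{p_2\ge0\},\qquad \mathcal S=\{p_2=0,\ 0<\psi<\pi\}.$$

For a smooth feedback $u:\mathcal X\to[-1/R,1/R]$, consider the unit-speed closed loop in reversed time,

$$\dot p=-e(\psi),\qquad\dot\psi=-u(p,\psi). \tag{5}$$

Its trajectories leave $\mathcal X^+$ transversally through the contractible strip $\mathcal S$. They are tangent to $\{p_2=0\}$ exactly on $\mathcal X_\Lambda$.

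We use two standard facts [13].

- *Lefschetz–Hopf theorem.* If a self-map of a compact polyhedron is homotopic to the identity and has finitely many fixed points, their indices sum to the Euler characteristic. A fixed point near which the map is constant has index one.
- *Alexander duality.* If a nonempty compact polyhedron $\mathcal Z\subsetneq\mathbb S^3$ has connected complement, then $\beta_2(\mathcal Z)=\beta_3(\mathcal Z)=0$.

**Lemma 4.** Let $\mathcal W\subset\mathcal X$ be a compact domain with smooth boundary transverse to $\{p_2=0\}$. Suppose that $\mathcal W\cap\mathcal X_\Lambda=\emptyset$ and that (5) points strictly into $\mathcal W$ on $\partial\mathcal W$. Let $\sigma$ be a path in $\mathcal W\cap\mathcal X^+$ with both endpoints in $\mathcal S$. If $\sigma$ is closed up by a path in $\mathcal S$, then $\psi$ has winding number zero along the resulting loop.

*Proof.* Let $\mathcal A$ be the component of $\mathcal W\cap\mathcal X^+$ that contains $\sigma$. Since $\mathcal A$ misses $\mathcal X_\Lambda$, the set $\mathcal A\cap\mathcal S$ is compact. Choose a closed rectangle $\Delta\subset\mathcal S$ that contains it in its interior.

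*Filling the enclosed regions.* The set $\mathcal X^+\setminus\mathcal A$ has finitely many components. Call a component *enclosed* if it does not meet $\{p_2=0\}\setminus\Delta$. The unique unbounded component is not enclosed. Let $\widehat{\mathcal A}$ be the union of $\mathcal A$ and all enclosed components, and put

$$\mathcal E=\widehat{\mathcal A}\cap\mathcal S\subset\Delta,\qquad\mathcal Z=\widehat{\mathcal A}\cup\Delta.$$

Each component of $\partial\mathcal W\cap\mathcal A$ has $\mathcal A$ on one side and a single component of $\mathcal X^+\setminus\mathcal A$ on the other. Therefore $\widehat{\mathcal A}$ is a compact connected manifold with corners, and its faces lie in $\partial\mathcal W$ or in $\{p_2=0\}$. It misses $\mathcal X_\Lambda$. The set $\mathcal E$ is nonempty, and $\mathcal Z$ is a compact connected polyhedron.

*Betti numbers.* A component that is not enclosed stays connected when its points in $\Delta$ are removed, because these are boundary points of $\mathcal X^+$. It is joined to $\{p_2<0\}$ through $\{p_2=0\}\setminus\Delta$. Hence $\mathcal X\setminus\mathcal Z$ is connected. Embed $\mathcal X$ in $\mathbb S^3$ as a standard open solid torus. Then $\mathbb S^3\setminus\mathcal Z$ is connected as well, and Alexander duality gives

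$$\chi(\mathcal Z)=1-\beta_1(\mathcal Z). \tag{6}$$

*Euler characteristic.* The field (5) points into $\widehat{\mathcal A}$ on the faces in $\partial\mathcal W$. It also points inward on the faces with $p_2=0$ and $\sin\psi<0$. Trajectories can thus leave $\widehat{\mathcal A}$ only through $\mathcal E$, and they do so transversally. Stopping them at $\mathcal E$ defines a continuous semiflow on $\widehat{\mathcal A}/\mathcal E=\mathcal Z/\Delta$.

For small $t>0$, the time-$t$ map is homotopic to the identity. Its only fixed point is the collapsed point, because the position moves at unit speed with bounded curvature. The map is constant near that point. The Lefschetz–Hopf theorem gives $\chi(\mathcal Z/\Delta)=1$. Since $\Delta$ is contractible, $\chi(\mathcal Z)=1$.

By (6), $\beta_1(\mathcal Z)=0$. Hence $\psi$ has winding number zero along every loop in $\mathcal Z$. This applies to $\sigma$ closed up within $\Delta$. As $\mathcal S$ is contractible, the choice of the closing path is immaterial. ∎

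**Theorem 5 (Clearance of a two-way line).** Consider the planar model. Let $b\in C^1$ satisfy (4), and let $b\ge0$ on $\mathcal X_\Lambda$ for some line $\Lambda$. If $o\in\mathbb R^2$ is such that $b<0$ on the loop

$$\gamma(\psi)=\big(o-\ell e(\psi),\ \psi\big),\qquad\psi\in\mathbb S^1,$$

then $\operatorname{dist}(o,\Lambda)>R^*$.

*Proof.* Suppose that $a:=\operatorname{dist}(o,\Lambda)\le R^*$. Choose coordinates with $\Lambda=\{p_2=0\}$ and $o=(0,a)$. If $a=0$, then $\gamma(0)\in\mathcal X_\Lambda$, which is impossible. Small displacements of $o$ preserve $b<0$ on $\gamma$, so we may assume that $0<a<R^*$.

*A trapping region.* Shrink $\delta$ in (4) so that $b<-\delta$ on $\gamma$. The set $\mathcal K=\{-\delta\le b\le-\delta/3\}$ is compact. Choose a smooth $\tilde b$ with $|\tilde b-b|<\delta/6$ everywhere and $\mathcal L\tilde b>0$ on $\mathcal K$. For small $\varepsilon>0$, the feedback

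$$u=R^{-1}\tanh(\partial_\psi\tilde b/\varepsilon)$$

makes $\tilde b$ strictly decreasing along (5) on $\mathcal K$.

By Sard's theorem, there is $c\in(\delta/2,5\delta/6)$ such that $-c$ is a regular value of the restriction of $\tilde b$ to $\{p_2=0\}$. Put $\mathcal W=\{\tilde b\le-c\}$. Then

$$\gamma\subset\mathcal W\subset\{b<0\},\qquad \{\tilde b=-c\}\subset\mathcal K.$$

So $\mathcal W$ satisfies the hypotheses of Lemma 4, and trajectories of (5) cannot leave it. It remains to find a path that contradicts the lemma.

*The case $a\le\ell$.* Let $\psi_0=\arcsin(a/\ell)$. For $\psi\in[\pi-\psi_0,\,2\pi+\psi_0]$, the state $\gamma(\psi)$ has $p_2=a-\ell\sin\psi\ge0$. Both endpoints of this path lie in $\mathcal S$. Closing it up within $\mathcal S$ gives winding number one, a contradiction.

*The case $a>\ell$.* Follow (5) from any point of $\gamma$, and put

$$r=\|p-o\|,\qquad\xi=\langle p-o,\dot p\rangle,\qquad m=\det(p-o,\dot p).$$

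Then $\xi=r\dot r$, $\xi^2+m^2=r^2$ and $|\dot m|\le|\xi|/R$. Initially $p-o=\ell\dot p$. Hence $r(0)=\ell$, $m(0)=0$, and $\xi>0$ for small $t>0$. As long as $\xi>0$ and $r\le a$, integration gives

$$|m|\le\frac{r^2-\ell^2}{2R}\le\theta r,\qquad\theta:=\frac{a^2-\ell^2}{2Ra}.$$

The inequality $a<R^*$ is equivalent to $\theta<1$. Thus $\dot r\ge\sqrt{1-\theta^2}>0$ until $r=a$. Every trajectory from $\gamma$ therefore reaches the circle $r=a$ transversally, at a time that depends continuously on its starting point.

The states at these times form a loop $\sigma$ in $\mathcal W$ that is homotopic to $\gamma$. Hence $\psi$ winds once along $\sigma$. The loop lies in $\mathcal X^+$, because its positions lie on the circle of radius $a$ about $o$.

On $\sigma$ we have $\xi>0$, so $p-o$ makes an acute angle with $-e(\psi)$. Consequently, $p-o$ also winds once, and $\sigma$ contains a state with $p=(0,0)$. At this state $\xi=a\sin\psi>0$, so the state belongs to $\mathcal S$. Based there, $\sigma$ contradicts Lemma 4. ∎

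### C. Synthesis and Characterization

The clearance in Theorem 5 is also sufficient. The construction uses the center of a turning circle, as in [7], [8]. We add a correction that makes the barrier condition strict, and we use opposite senses of turning on the two sides of each mirror line.

**Theorem 6 (Planar characterization).** Consider (1) under Assumption 1. Let $G\subseteq O(2)$ be a closed group of symmetries of the nonempty compact obstacle $\mathcal O$. The following are equivalent:

- (a) There is a $G$-symmetric admissible CBF of class $C^1$.
- (b) There is a $G$-symmetric admissible CBF of class $C^\infty$.
- (c) Every mirror line of $G$ has distance greater than $R^*$ from $\mathcal O$.

If they hold, then for each $\varepsilon>0$ the CBF in (b) can be chosen positive wherever $\operatorname{dist}(p,\mathcal O)\ge R^*+\varepsilon$.

Whether or not they hold, there is a smooth admissible CBF, and there is a $G$-symmetric admissible CBF in the Dini sense.

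*Proof.* Clearly (b) implies (a). By Lemmas 1 and 3 and Theorem 5, (a) implies (c).

Assume (c). If $G$ consists of rotations, put $\mathcal O_1=\mathcal O$. Otherwise, (c) excludes $G=O(2)$, so $G$ is finite. Its mirror lines then cut the plane into open sectors, which $G$ permutes simply transitively. In this case, let $\mathcal O_1$ be the part of $\mathcal O$ in one sector. Shrink $\varepsilon$ so that all mirror lines are farther than $R^*+\varepsilon$ from $\mathcal O$.

Choose $\rho>R$ and $\varepsilon'>0$ with $\rho+\rho_\ell+\varepsilon'<R^*+\varepsilon$, where $\rho_\ell=\sqrt{\rho^2+\ell^2}$. Define the turning center

$$c=p+\rho e^\perp.$$

At unit speed, $\dot c=(1-\rho u)e$. At collision states with $\mathcal O_1$, we have $\operatorname{dist}(c,\mathcal O_1)\le\rho_\ell$.

Choose a smooth $\phi:\mathbb R^2\to\mathbb R$ that has $0$ as a regular value and satisfies

$$\phi(c)<0\ \text{ if }\operatorname{dist}(c,\mathcal O_1)\le\rho_\ell,\qquad\phi(c)=1\ \text{ if }\operatorname{dist}(c,\mathcal O_1)\ge\rho_\ell+\varepsilon'.$$

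If $G$ consists of rotations, choose $\phi$ invariant under $G$. Such functions are obtained by averaging a cutoff function and applying Sard's theorem. Put

$$\xi=\langle\nabla\phi(c),e\rangle,\qquad\eta=\langle\nabla\phi(c),e^\perp\rangle,\qquad b_1=\phi(c)+\mu\,\xi\eta.$$

For small $\nu>0$, the feedback $u=(1-\nu\xi)/\rho$ satisfies $|u|\le1/R$. Under this feedback,

$$\dot c=\nu\xi e,\qquad \dot b_1=\nu\xi^2+\mu\tfrac{d}{dt}(\xi\eta).$$

Where $\xi=0$, we have $\dot c=0$ and $u=1/\rho$. Hence $\frac d{dt}(\xi\eta)=\|\nabla\phi\|^2/\rho$ there.

Choose $\delta_0\in(0,1)$ so that $\nabla\phi\ne0$ on $\{|\phi|\le\delta_0\}$. The states with $|\phi(c)|\le\delta_0$ form a compact set. On this set, $\frac d{dt}(\xi\eta)$ is positive near $\{\xi=0\}$, and $\nu\xi^2$ is bounded away from zero elsewhere. So $\dot b_1>0$ on it for all small $\mu>0$.

For small $\mu$, this set also contains $\{b_1=0\}$, and $b_1<0$ at all collision states with $\mathcal O_1$. Moreover, $b_1=1$ wherever $\operatorname{dist}(p,\mathcal O_1)\ge\rho+\rho_\ell+\varepsilon'$.

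If $G$ consists of rotations, then $b=b_1$ is $G$-symmetric. Otherwise, $b_1-1$ is supported over a compact subset of the chosen sector, and we put

$$b=1+\sum_{g\in G}(b_1\circ g-1).$$

The summands have disjoint supports. Therefore $b$ is $G$-symmetric, negative at all collision states, and satisfies $\mathcal Lb>0$ on $\{b=0\}$. Lemma 1 gives (b), with the stated positivity.

The last assertion follows by taking the trivial group and then applying Proposition 2. ∎

*Remark 1.* Theorem 5 needs both directions of travel. Take $\ell=0$ and $\mathcal O=\{(0,a)\}$ with any $a>0$. If $\varepsilon'<a$, the function $b_1$ above equals one at all states with $p_2=0$ and $\psi=\pi$. A smooth CBF can thus certify one direction of a line that passes arbitrarily close to the obstacle. The reflection forces it to certify the opposite direction too.

*Remark 2.* The obstruction persists on bounded computational domains. Suppose that a $G$-symmetric $C^1$ function is given only for $p$ in a closed disc about the origin. Assume that this disc contains the positions of all collision states, and that the function is negative at those states and satisfies (4). If the function were positive over the boundary circle, we could blend it radially into the constant one. Lemma 3 and Theorem 5 would then apply. So if (c) fails, the function is nonpositive at some state over the boundary circle, however large the disc is.

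## IV. Case Studies

### A. Circle, Ellipse and Square

These obstacles appear in [1, Sec. VI]. Every mirror line of each of them meets the obstacle. By Theorem 6, a differentiable admissible CBF can keep all of their rotational symmetries and none of their reflections.

For the circle, the reduction from three state variables to two is therefore compatible with smoothness. The further halving by reflection is not. In particular, no smoothing of a mirror-symmetric CBF can preserve the symmetry, admissibility and the barrier condition together.

### B. A Gate

Place two equal discs symmetrically on either side of a straight road. Let $G$ be generated by the reflection in the center line of the road. A vehicle following this line passes through a gate of any positive width, so no head-on collision is involved.

For the steering limit $\zeta_{\max}=20^\circ$ used in [1], we have $R\approx2.75L$ and $R^*\approx5.54L$. A differentiable admissible CBF with the symmetry of this road exists exactly when the opening is wider than $2R^*\approx11.08L$.

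For narrower gates, smooth CBFs and symmetric Lipschitz CBFs both exist, but no admissible CBF is both differentiable and symmetric. Thus the assumption of a symmetric safe set in [3, Lemma 3] cannot be dropped if admissibility is to be preserved.

## V. Beyond the Planar Case

We now consider (2). A natural construction would steer the vehicle along a nonvanishing equivariant tangent field on the boundary of the obstacle. Such a field need not exist. We instead work in a shell around the obstacle and cut small cavities out of it.

### A. An Equivariant Field on a Shell

We use the following facts on compact transformation groups [14]. An orthogonal action has finitely many orbit types. Every orbit has a tubular neighborhood generated by a small ball in its normal space. A continuous equivariant vector field on a closed invariant set has a continuous equivariant extension.

We also use two theorems of Hopf [15]. An outward field on the boundary of a compact smooth domain $\mathcal Q\subset\mathbb R^k$ has degree $\chi(\mathcal Q)$. For $k\ge2$, a map from the boundary of a compact connected oriented $k$-manifold to $\mathbb S^{k-1}$ extends to the manifold if its total degree is zero.

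**Lemma 7.** Let $\phi$ be a smooth $G$-invariant function on $\mathbb R^d$. Suppose that $\mathcal N_0=\{|\phi|\le1\}$ is compact, meets no axis, and contains no critical point of $\phi$. Then there are a smooth invariant function $\Phi$ and a smooth equivariant vector field $w$ such that:

1. $\Phi=\phi$ outside $\mathcal N_0$;
2. $\|w\|\le1$, with equality on a neighborhood of $\{|\Phi|\le1\}$;
3. $\Phi\,\langle w,\nabla\Phi\rangle<0$ wherever $|\Phi|=1$.

*Proof.* For $z\in\mathcal N_0$, the space $\operatorname{Fix}G_z$ contains both $z$ and $\nabla\phi(z)\neq0$. It is not an axis, so its dimension is at least two.

*Fixed planes.* Let $\mathcal Y_0$ be the set of $z\in\mathcal N_0$ for which $P=\operatorname{Fix}G_z$ is a plane. Every $z'\in P\cap\mathcal N_0$ then also has $\operatorname{Fix}G_{z'}=P$. So $\mathcal Y_0$ is a finite disjoint union of compact sets $G(P\cap\mathcal N_0)$.

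The elements of $G$ that preserve $P$ act on it as a closed subgroup of $O(2)$. The mirror lines of this subgroup are axes of $G$, so they miss $\mathcal N_0$. If there are none, fix an orientation of $P$. Otherwise, orient adjacent sectors oppositely. In both cases, the orientation is locally constant on $P\cap\mathcal N_0$ and is preserved by the subgroup.

Let $\tau$ be the positive quarter-turn of $\nabla\phi$ in $P$, transported to $\mathcal Y_0$ by $G$. Extend $\tau$ equivariantly to $\mathcal N_0$ and project it onto $(\nabla\phi)^\perp$. The continuous field

$$w=-\phi\nabla\phi+\tau$$

has no zero on $\mathcal Y_0\cup\partial\mathcal N_0$ and satisfies $\phi\langle w,\nabla\phi\rangle<0$ on $\partial\mathcal N_0$.

*The remaining orbit types.* List the remaining orbit-type strata $\mathcal Y_1,\dots,\mathcal Y_n$ of $\mathcal N_0$, with larger isotropy groups first. We modify $w$ on one stratum at a time, never changing it on $\partial\mathcal N_0$.

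Before step $j$, we have finitely many disjoint closed invariant tubes $\mathcal T_i\subset\operatorname{Int}\mathcal N_0$, with smooth invariant functions $h_i$ on them. We maintain the following properties:

- The *cavity* $\{h_i\le0\}$ lies in $\operatorname{Int}\mathcal T_i$, and $\langle w,\nabla h_i\rangle>0$ on $\{h_i=0\}$.
- In the closed set $\mathcal A=\partial\mathcal N_0\cup\mathcal Y_0\cup\dots\cup\mathcal Y_{j-1}\cup\bigcup_i\mathcal T_i$, every zero of $w$ lies in some $\{h_i<0\}$.

Let $K$ be an isotropy group of $\mathcal Y_j$. Put $F=\operatorname{Fix}K$ and $k=\dim F\ge3$. The set

$$\mathcal V=\{z\in\mathcal N_0\setminus\mathcal A:\ G_z=K\}$$

is open in $F$. The group $\Gamma=N_G(K)/K$, where $N_G(K)$ is the normalizer, acts freely on it. Equivariant fields on $\mathcal Y_j\setminus\mathcal A$ correspond to $\Gamma$-equivariant maps $\mathcal V\to F$. These are the sections of a rank-$k$ vector bundle over the manifold $\mathcal V/\Gamma$, whose dimension is $k-\dim\Gamma$.

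The zeros of $w$ in $\mathcal V$ form a compact set. Indeed, a limit point outside $\mathcal V$ would be a zero on the relative boundary of $\mathcal A$, and there is no such zero. After a compactly supported perturbation, the section is therefore smooth near its zeros and transverse to the zero section. If $\dim\Gamma>0$, no zeros remain. Otherwise, finitely many remain, each of index $\iota=\pm1$.

Consider one such zero $z$ from each orbit. Since $\Gamma$ is finite, the tangent space of the orbit $Gz$ contains no nonzero $K$-fixed vector. Its normal space thus splits as $F\oplus F'$, where $F'$ has no nonzero $K$-fixed vector. Choose small closed balls $\mathcal B\subset F$ and $\mathcal B'\subset F'$ about the origin. The tubes

$$\mathcal T=G\big(z+\mathcal B\times\mathcal B'\big)$$

can be taken disjoint from $\mathcal A$ and from each other. Each meets $\mathcal Y_j$ exactly in $G(z+\mathcal B)$.

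Choose a compact smooth domain $\mathcal Q\subset\operatorname{Int}\mathcal B$ with connected complement and $\chi(\mathcal Q)=\iota$. For $\iota=1$, take a ball. For $\iota=-1$, take a ball with two one-handles, whose complement is connected because $k\ge3$. Write $\mathcal Q=\{h_0\le0\}$, with $h_0$ smooth and $0$ a regular value.

By Hopf's theorems, there is a continuous field $X:\mathcal B\to F$ that agrees with $w(z+\cdot)$ on $\partial\mathcal B$, points out of $\mathcal Q$ on $\partial\mathcal Q$, and vanishes only in $\operatorname{Int}\mathcal Q$. For $(y,y')\in\mathcal B\times\mathcal B'$, define

$$w(z+y+y')=X(y)+\lambda y',\qquad h(z+y+y')=h_0(y)+M\|y'\|^2,$$

and extend both to $\mathcal T$ by symmetry. For large $M$, the set $\{h\le0\}$ lies in $\operatorname{Int}\mathcal T$. On $\{h=0\}$, we have $y\in\mathcal Q$ and

$$\langle w,\nabla h\rangle=\langle X(y),\nabla h_0(y)\rangle-2\lambda h_0(y).$$

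The first term is positive near $\partial\mathcal Q$, and $h_0<0$ in $\operatorname{Int}\mathcal Q$. The expression is therefore positive for large $\lambda$. All zeros of the new field in $\mathcal T$ lie in $\{h<0\}$.

The field is now continuous on the closed union of $\mathcal A$, $\mathcal Y_j$ and the new tubes. Extending it equivariantly to $\mathcal N_0$ completes step $j$.

*Smoothing.* After step $n$, all zeros of $w$ lie in $\bigcup_i\{h_i<0\}$. In each tube, replace $\phi$ by

$$\Phi=(1-\kappa_i)\phi+\kappa_i(\tanh h_i-1).$$

Here $\kappa_i$ is an invariant cutoff function, supported in $\operatorname{Int}\mathcal T_i$ and equal to one near the cavity. Outside the tubes, put $\Phi=\phi$. Then

$$\{|\Phi|\le1\}=\mathcal N_0\setminus\bigcup_i\{h_i<0\}.$$

The field $w$ has no zero on this compact set, and property 3 holds. Both facts survive uniform approximation by a smooth field on $\mathbb R^d$, followed by averaging over $G$. Finally, multiply $w$ by a suitable smooth positive function of $\|w\|^2$ to obtain property 2. ∎

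### B. Characterization

**Theorem 8 (Arbitrary dimension).** Consider (2). Let $G\subseteq O(d)$ be a closed group of symmetries of the nonempty compact obstacle $\mathcal O$.

1. If an axis of $G$ meets $\mathcal O$, then no $G$-symmetric admissible $C^1$ CBF exists, for any $R>0$. For a given $R$, the same holds if a two-dimensional fixed-point space contains an axis $\Lambda$ and a point $o\in\mathcal O$ with $\operatorname{dist}(o,\Lambda)\le2R$.
2. Suppose that no axis meets $\mathcal O$. For each $\varepsilon>0$ there is $R_0>0$ such that, for all $R\le R_0$, there is a smooth $G$-symmetric admissible CBF that is positive wherever $\operatorname{dist}(p,\mathcal O)\ge\varepsilon$.
3. If $G$ has no axis, then a smooth $G$-symmetric admissible CBF exists for every $R>0$.

*Proof.* 1) The first statement follows from Lemmas 1 and 3. For the second, let $P=\operatorname{Fix}K$ be the plane. At states with $p,e\in P$, the gradients of a symmetric $b$ are fixed by $K$ and hence lie in $P$. The restriction of $b$ to these states therefore satisfies (4) for the planar model with $\ell=0$. It is nonnegative on $\mathcal X_\Lambda$ by Lemma 3. This contradicts Theorem 5.

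2) There are finitely many $G$-orbits of axes, so the union of all axes is closed. Shrink $\varepsilon$ so that the closed $\varepsilon$-neighborhood of $\mathcal O$ misses it. Choose a smooth invariant $\phi_0$ that equals $0$ on $\mathcal O$ and $1$ at distances of at least $\varepsilon$ from $\mathcal O$. Let $c\in(0,1)$ be a regular value of $\phi_0$.

For large $M$, the function $\phi=M(\phi_0-c)$ satisfies the hypotheses of Lemma 7. Moreover, $\phi<-1$ on $\mathcal O$, and $\phi>2$ at distances of at least $\varepsilon$. With $\Phi$ and $w$ from the lemma, put

$$b(p,e)=\Phi(p)+\langle w(p),e\rangle.$$

This function is smooth and $G$-symmetric. It is negative for $p\in\mathcal O$ and exceeds one for $\operatorname{dist}(p,\mathcal O)\ge\varepsilon$. On the compact set $\{b=0\}$, we have $|\Phi|\le1$ and $\|w\|=1$. Hence

$$\mathcal Lb=\langle e,\nabla\Phi\rangle+\langle e,Dw\,e\rangle+\tfrac1R\sqrt{1-\Phi^2}.$$

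Where the square root vanishes, $e=-\Phi w$. There the second term is zero, because $\|w\|$ is locally constant. The first term equals $-\Phi\langle w,\nabla\Phi\rangle>0$. By compactness, $\mathcal Lb>0$ on all of $\{b=0\}$ for every sufficiently small $R$. Lemma 1 applies.

3) Carry out the construction in part 2 for the closed unit ball, obtaining $b$ and $R_0$. Take $\lambda\ge R/R_0$ so large that $\mathcal O$ lies in the ball of radius $\lambda$. Then $b(p/\lambda,e)$ satisfies the hypotheses of Lemma 1 for the turning radius $R$. ∎

The trivial group has no axis. Thus smooth admissible CBFs always exist for (2), and Proposition 2 provides symmetric ones in the Dini sense.

**Corollary 9.** Let $\mathcal O$ in Theorem 8 be convex, and let $R>0$ be arbitrary. A $G$-symmetric admissible $C^1$ CBF exists if and only if $G$ has no axis. For $d=3$, this holds exactly when $G$ is trivial, equals $\{\pm I\}$, or is generated by one reflection.

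*Proof.* The average over $G$ of a point of $\mathcal O$ lies in $\mathcal O$ and in every fixed-point space. So every axis meets $\mathcal O$, and Theorem 8 gives the first claim.

For $d=3$, every nontrivial rotation has an axis. A group without such rotations has order at most two and is one of those listed. None of these has a one-dimensional fixed-point space. ∎

**Example 1.** For a ball in $\mathbb R^3$, Proposition 2 gives a CBF that depends only on $\|p\|$ and $\langle p,e\rangle$. Symmetry thus reduces five state variables to two. For differentiable admissible CBFs, Corollary 9 shows that the symmetries of the ball remove no variable at all. They save at most a factor of two, and this factor is attained.

## VI. Conclusion

For turning-limited vehicles that cannot stop, the use of nonsmooth CBFs in [1] cannot in general be avoided without giving up symmetry or excluding arbitrarily distant states. In the plane, rotations are always compatible with differentiability. Reflections are compatible exactly when their mirror lines clear the compact obstacle by more than $R+\sqrt{R^2+\ell^2}$. In higher dimensions, the fixed lines decide the question for small turning radii and for convex obstacles.

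One case remains open. For $d\ge3$, a nonconvex obstacle and a prescribed turning radius, we have not shown that the two obstructions in the first part of Theorem 8 are the only ones.
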